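# Inexact Bundle Methods for Two-Stage Stochastic Programs with Perturbed Costs: Optimal Rates for Scenario Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bundle method for a two-stage stochastic program can save work by solving only some of the second-stage subproblems. Oliveira, Sagastizábal, and Scheimberg showed that keeping a set $I$ of scenarios leads to an optimality gap of at most $4\rho(I)$, where $\rho(I)$ is the cost of transporting the scenario distribution onto $I$. For convex $L$-Lipschitz recourse functions on a compact subset of $\mathbb R^n$, we define a randomized oracle that uses the same data and solves at most $k$ subproblems per call, for any $k\ge 4|I|+8$. It retains that guarantee for every first-stage cost vector. If the cost vector is drawn, independently of the selection, from a density of total variation $\kappa$, the expected gap is at most $32\kappa L\rho(I)/k$. For such costs, another selection, built from preliminary solves, has expected gap $O(k^{-1-1/n})$, whatever the number and the dimension of the scenarios. For fixed $n$ and standard Gaussian costs, the resulting order $\min\{\rho(I),k^{-1/n}\}/k$ is optimal in the worst case among selections of $k$ scenarios made before the cost is drawn. For $n\ge3$, this order cannot be guaranteed for all cost vectors simultaneously.

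**Key words.** two-stage stochastic programs, bundle methods, inexact oracles, scenario reduction, smoothed analysis

**AMS subject classifications.** 90C15, 90C25

## 1. Introduction

A faithful description of uncertainty usually takes many scenarios, and a decomposition method pays for each of them at every iteration. When only $k$ second-stage subproblems can be solved per iteration, some quality is lost in the first-stage decision. This work studies how small that loss can be made.

Our starting point is the paper of Oliveira, Sagastizábal, and Scheimberg [17]. They define oracles that skip most subproblems, prove that the inaccuracy is bounded, and apply the proximal bundle method of Kiwiel [11]. The gap of the resulting decisions is at most twice the total inaccuracy. For their oracle based on the scenario reduction of [8], this gives
$$f(x^*)-f_*\le 4\rho(I),\tag{1.1}$$
where $\rho(I)$ is the Monge–Kantorovich functional of the retained set $I$.

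The convergence theory was later unified in [16]. On-demand accuracy [15] and adaptive partitions [1] reach exact solutions by letting the effort per call grow. For a fixed number of scenarios, the limits of transport-based reduction are studied in [18], and problem-dependent reductions in [9], [24]. In particular, Henrion and Römisch [9] seek the best uniform approximation of the expected recourse function.

Estimates that pass through the uniform error face a barrier. Sampling gives an error of order about $k^{-1/2}$ [20]. Even for averages of absolute values of affine functions of $n$ variables, the best possible order is $k^{-1/2-3/(2n)}$ [4], [14], [21]. The gap itself can be smaller. Independent sampling gives the order $1/k$ under strong convexity [19]. The same order follows, for suitably perturbed linear costs, from the stability estimates in [23].

We adopt the second viewpoint, which is that of smoothed analysis [22]. The recourse functions and the feasible set are arbitrary, while the first-stage cost is random. For example, it may be a nominal vector plus Gaussian noise with standard deviation $\sigma$. We replace the redistribution rule of [17] by a random one, at the price of a constant factor in the number of subproblems. Bound (1.1) remains valid for every cost, and in the Gaussian case
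$$\mathbb E\,[f(x^*)-f_*]\le \frac{32\sqrt n\,L}{\sigma}\cdot\frac{\rho(I)}{k}.$$
No smoothness or growth condition is needed. With preliminary solves, the order $k^{-1-1/n}$ can be reached even if the scenarios have no good clustering. Matching lower bounds show that both orders are optimal in fixed dimension. They also show that the redistribution rule of [17] does not gain the factor $1/k$. We know of no earlier bound of either order for general nonsmooth convex recourse.

Several tools are adapted from other areas. Translating the distribution of a random cost is the device of Kalai and Vempala [10]. Comparing the laws of perturbed minimizers is the basis of objective perturbation [5], where the objective is smooth and strongly convex. Our redistribution is a form of balanced sampling [6], carried out by the walk of Lovett and Meka [13] and analyzed in the spirit of Bansal [2]. The functional that controls the gap is an offset process, as in [12]. The estimate that joins these tools is Lemma 3.2. It bounds the curvature of this functional by the uniform distance between two convex functions, which is the quantity that scenario reduction controls.

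Section 2 fixes the notation and assumptions. Section 3 recalls the bundle result and proves the curvature estimate. The oracles are defined and analyzed in section 4. Section 5 gives the lower bounds, and section 6 discusses the scope of the results.

## 2. General setting

We consider the problem
$$f_*:=\min_{x\in X} f(x),\qquad f(x):=c^\top x+\mathcal Q(x),\qquad \mathcal Q:=\sum_{j=1}^N p_jQ_j,\tag{2.1}$$
where $p$ is a probability vector. In the linear case,
$$Q_j(x)=\min\{q_j^\top y:\ T_jx+Wy=h_j,\ y\ge0\}.\tag{2.2}$$

We write $|\cdot|$ for the Euclidean norm and $\|u\|:=\max_X|u|$. Let $\mathcal C_L$ be the class of functions $a:X\to\mathbb R$ that have, at each $x\in X$, a subgradient $g$ with
$$|g|\le L,\qquad a(z)\ge a(x)+g^\top(z-x)\quad\text{for all }z\in X.$$
These are the restrictions to $X$ of convex $L$-Lipschitz functions.

**Assumption 1.**

- The set $X\subset\mathbb R^n$ is nonempty and compact, with diameter at most $D$.
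- Each $Q_j$ belongs to $\mathcal C_L$. Solving subproblem $j$ at $x$ returns $Q_j(x)$ and a subgradient of norm at most $L$.

This assumption is in force throughout. In the linear case it holds, for some $L$, if $X$ is a nonempty polytope, the $Q_j$ are finite on $X$, and the solver returns basic dual solutions. We need $X$ to be convex only to run the bundle method. The gap estimates also cover integer first-stage variables.

A *$k$-selection* is a probability vector $\tilde p$ with at most $k$ nonzero entries. It defines
$$E:=\sum_j(\tilde p_j-p_j)Q_j,\qquad \tilde f:=f+E,\qquad \tilde f_*:=\min_X\tilde f.$$
For a solver tolerance $\delta\ge0$, we measure its quality by
$$\operatorname{gap}_\delta:=\max\{f(x)-f_*:\ x\in X,\ \tilde f(x)\le\tilde f_*+\delta\}.$$
For every $c$,
$$\operatorname{gap}_\delta\le\delta+2\|E\|.\tag{2.3}$$

Scenario reduction starts from distances $d_{ij}\ge\|Q_i-Q_j\|$ with $d_{ii}=0$. This is the property of the pseudonorm that underlies [17, eq. (4.5)]. For a nonempty set $I\subset\{1,\dots,N\}$, the Monge–Kantorovich functional, denoted by $c(I)$ in [17], is
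$$\rho(I):=\sum_j p_j\min_{i\in I}d_{ij}.$$
Assigning each $j$ to a nearest $i(j)\in I$ gives clusters $J_i$ with masses $P_i$. The rule used in [17] is $\tilde p_i=P_i$ for $i\in I$.

The next assumption is used only where it is mentioned.

**Assumption 2.** The cost $c$ is random and independent of the selection. It has a density $\phi$ of finite total variation $\kappa:=\int|\nabla\phi|$, the gradient being understood as a measure.

For a Gaussian vector with any mean and covariance $\sigma^2\mathrm{Id}$, we have $\kappa\le\sqrt n/\sigma$. For the uniform distribution on a ball of radius $r$, we have $\kappa=n/r$. The symbol $\mathbb E_c$ denotes expectation over $c$, and $\mathbb E$ denotes expectation over all randomness.

## 3. Inexact bundle methods and perturbed costs

At a point $x\in X$, the oracles in [17] return
$$f_x\in[f(x)-\epsilon_f,\ f(x)+\epsilon_g],\qquad g_x\in\partial_{\epsilon_f+\epsilon_g}f(x),\tag{3.1}$$
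where we take approximate subgradients relative to $X$. We use the following result of [11], in the form given in [17, sect. 3].

**Convergence theorem [11], [17].** *Let $X$ be compact and convex. Run the inexact proximal bundle method [17, Algorithm 1] with zero stopping tolerance and an oracle satisfying (3.1). Then the last serious point, if there is one, and otherwise every cluster point of the serious points, has objective value at most $f_*+2(\epsilon_f+\epsilon_g)$.*

Proposition 4.3 in [17] gives $\epsilon_f=\epsilon_g=\rho(I)$, and hence (1.1).

Any $k$-selection defines an oracle that solves at most $k$ subproblems and returns
$$f_x=\tilde f(x),\qquad g_x=c+\sum_j\tilde p_jg_j(x),\tag{3.2}$$
where $g_j(x)$ is the computed subgradient of $Q_j$. This oracle satisfies (3.1) with $\epsilon_f=\epsilon_g=\|E\|$. It is also exact for the convex function $\tilde f$. By the theorem, applied to $\tilde f$ with zero errors, the points $x^*$ found by the method minimize $\tilde f$. Therefore
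$$f(x^*)-f_*\le\operatorname{gap}_0 .$$
The quantity $\operatorname{gap}_\delta$ accounts for early termination.

To estimate the gap without using (2.3), we study the distribution of minimizers. For a continuous $G:X\to\mathbb R$, not necessarily convex, let $x_G=x_G(c)$ minimize $G(x)+c^\top x$ over $X$. The optimal value is a finite concave function of $c$, and each minimizer is a supergradient of it. Hence $x_G$ is unique for almost every $c$.

**Lemma 3.1 (stability of the distribution of minimizers).** *Under Assumption 2, let $G$ and $u$ be continuous on $X$, and let $a\in\mathcal C_\ell$. Then*
$$|\mathbb E_c\,u(x_{G+a})-\mathbb E_c\,u(x_G)|\le2\kappa\ell\,\|u\|.$$

*Proof.* Suppose first that $X$ is finite and $\phi$ is smooth. Let $K_x(G)$ be the set of costs for which $x$ is a minimizer. These sets cover $\mathbb R^n$ and overlap only in null sets. Put $\pi_G(x):=\int_{K_x(G)}\phi$.

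Let $g$ be a subgradient of $a$ at $x$ with $|g|\le\ell$. The point $x$ minimizes $a(z)-g^\top z$ over $X$, so
$$K_x(G)-\tau g\subset K_x(G+\tau a)\qquad\text{for all }\tau\ge0.$$
Using this inclusion first for $\tau=1$ and then for $\tau\in[0,1]$, we obtain
$$\pi_G(x)-\pi_{G+a}(x)\le\int_{K_x(G)}[\phi(c)-\phi(c-g)]\,dc\le\ell\int_0^1\!\int_{K_x(G+\tau a)}|\nabla\phi(c)|\,dc\,d\tau.$$
The right-hand sides are nonnegative, and their sum over $x$ is $\kappa\ell$. Since $\pi_G$ and $\pi_{G+a}$ are probability vectors, $\sum_x|\pi_G(x)-\pi_{G+a}(x)|\le2\kappa\ell$. The claim follows in this case.

Mollifying a general $\phi$ does not increase its total variation, and the mollified densities converge to $\phi$ in $L^1$. This removes the smoothness hypothesis.

Finally, approximate a compact $X$ by finite subsets in the Hausdorff distance. Whenever the minimizer over $X$ is unique, the minimizers over these subsets converge to it. Dominated convergence completes the proof. ∎

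For a continuous $U:X\to\mathbb R$, define
$$\mathcal B(U):=\mathbb E_c\max_{x\in X}\{f_*-f(x)+U(x_{\mathcal Q})-U(x)\}.\tag{3.3}$$
The maximum lies between $0$ and $2\|U\|$. The functional $\mathcal B$ is convex, vanishes at $0$, and is unchanged when a constant is added to $U$.

**Lemma 3.2 (gap and curvature).** *Under Assumption 2, the following holds.*

(i) *Every selection satisfies $\mathbb E_c\operatorname{gap}_\delta\le2\delta+\mathcal B(2E)$.*

(ii) *Let $U$ be continuous and $u=a-b$ with $a,b\in\mathcal C_L$. The function $t\mapsto\mathcal B(U+tu)$ has derivative*
$$\mathbb E_c\,[u(x_{\mathcal Q})-u(x_{\mathcal Q+U+tu})],\tag{3.4}$$
*and this derivative is Lipschitz in $t$ with constant $4\kappa L\|u\|$.*

*Proof.* Since $\tilde f=f+E$,
$$f(x)-f_*=2[\tilde f(x)-\tilde f(x_{\mathcal Q})]+[f_*-f(x)+2E(x_{\mathcal Q})-2E(x)].$$
If $\tilde f(x)\le\tilde f_*+\delta$, the first term is at most $2\delta$. This gives (i).

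For $U+tu$, the maximum in (3.3) is attained at $x_{\mathcal Q+U+tu}$. Thus (3.4) is a subgradient of the convex function in (ii). Put $G=\mathcal Q+U+tu$ and let $\tau>0$. Then
$$G+\tau a=(G+\tau u)+\tau b.$$
Applying Lemma 3.1 to each side, with $\ell=\tau L$, gives
$$|\mathbb E_c\,u(x_{G+\tau u})-\mathbb E_c\,u(x_G)|\le4\kappa L\|u\|\,\tau.$$
A convex function of one variable with a continuous choice of subgradients is differentiable, so (ii) follows. ∎

## 4. Defining inexact oracles

Each oracle below computes a selection once and then answers all calls by (3.2). None of the selections uses $c$ or $\phi$.

### 4.1. Balanced redistribution

Suppose that each $Q_j$ has a *surrogate* $R_j$, with
$$R_j=\sum_{i=1}^s\lambda_{ij}S_i\in\mathcal C_L,\qquad \|Q_j-R_j\|\le d_j,\qquad \rho:=\sum_jp_jd_j>0.\tag{4.1}$$
The numbers $\lambda_{ij}$ and $d_j$ must be known. The functions $S_1,\dots,S_s$ need not be.

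**Inexact Oracle A (balanced redistribution).**

*Step 0 (initialization).* Given $k\ge4s+8$, set
$$r_j:=\frac k4\Big(1+\frac{d_j}{\rho}\Big),\qquad w_j:=w_j^0:=r_jp_j.$$
Let $V$ be the subspace of all $v\in\mathbb R^N$ such that
$$\sum_jv_j=0,\qquad\sum_j\frac{v_j}{r_j}=0,\qquad\sum_j\lambda_{ij}\frac{v_j}{r_j}=0\quad(i=1,\dots,s).$$

*Step 1 (stopping test).* Let $\mathcal A:=\{j:0<w_j<1\}$. If $|\mathcal A|\le2s+4$, go to Step 3.

*Step 2 (random move).* Let $V_{\mathcal A}$ consist of the vectors in $V$ supported on $\mathcal A$. Move $w$ by a standard Brownian motion in $w+V_{\mathcal A}$ until a coordinate in $\mathcal A$ reaches $0$ or $1$. Go to Step 1.

*Step 3 (redistribution).* Set $\tilde p_j:=w_j/r_j$.

**Lemma 4.1.** *With probability one, Oracle A stops after at most $N$ moves, and its output is a $k$-selection with*
$$\sum_j\tilde p_jd_j=\rho,\qquad\sum_j\tilde p_jR_j=\sum_jp_jR_j.\tag{4.2}$$
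*Let $\Theta:\mathbb R^N\to\mathbb R$ be convex, and suppose that along each line parallel to a coordinate axis it has a $\beta$-Lipschitz derivative. Then the final vector $w$ satisfies*
$$\mathbb E\,\Theta(w)\le\Theta(w^0)+\beta k/2.$$

*Proof.* In Step 2,
$$\dim V_{\mathcal A}\ge|\mathcal A|-s-2>|\mathcal A|/2.$$
The motion takes place in a bounded region, so its exit time has finite expectation. Each move makes $\mathcal A$ smaller.

The moves preserve nonnegativity, the identities $\sum_jw_j=k/2$ and $\sum_jw_j/r_j=1$, and the sums $\sum_j\lambda_{ij}w_j/r_j$. Hence $\tilde p$ is a probability vector satisfying (4.2). At the end, at most $k/2$ coordinates of $w$ are at least $1$, and at most $2s+4\le k/2$ others are positive.

For the last assertion we may assume that $\Theta$ is smooth. Indeed, mollification preserves the hypotheses, and $w$ stays in a compact set. Define
$$\Pi(w):=\sum_jw_j\max\{1-w_j,0\}.$$
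The Hessian of $\Theta$ is positive semidefinite, so its trace on $V_{\mathcal A}$ is at most
$$\sum_{j\in\mathcal A}\partial_{jj}\Theta\le\beta|\mathcal A|.$$
During a move, the Hessian of $\Pi$ has trace $-2\dim V_{\mathcal A}\le-|\mathcal A|$ on $V_{\mathcal A}$. Thus $\Theta+\beta\Pi$ is superharmonic in the region where the move takes place. By Dynkin's formula, its expectation does not increase. The claim follows from $\Pi\ge0$ and $\Pi(w^0)\le k/2$. ∎

**Theorem 4.2.** *Suppose that Assumption 1 and (4.1) hold, and let $k\ge4s+8$. The selection of Oracle A has the following properties.*

(i) *With probability one, $\|E\|\le2\rho$. Hence $\operatorname{gap}_\delta\le\delta+4\rho$ for every $c$.*

(ii) *Its expected inaccuracy satisfies*
$$\mathbb E\|E\|\le7\rho\sqrt{\frac nk\ln\Big(2+\frac{8LD\sqrt k}{\rho}\Big)}.$$

(iii) *If Assumption 2 also holds, then*
$$\mathbb E\operatorname{gap}_\delta\le2\delta+\frac{32\,\kappa L\rho}{k}.$$

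*Proof.* Put $u_j:=Q_j-R_j$ and, for $w\in\mathbb R^N$,
$$E_w:=\sum_j\frac{w_j-w_j^0}{r_j}\,u_j.$$
By (4.2), $E=E_w$ for the final $w$. Therefore $\|E\|\le\sum_j(\tilde p_j+p_j)d_j=2\rho$, and (2.3) gives (i).

For (ii), let $Y\subset X$ be a net of mesh $\rho/(2L\sqrt k)$ with $|Y|\le(1+4LD\sqrt k/\rho)^n$. For $\eta>0$, consider the convex function
$$\Theta(w):=\frac1\eta\ln\sum_{z\in Y}\big(e^{\eta E_w(z)}+e^{-\eta E_w(z)}\big).$$
It satisfies $\partial_{jj}\Theta\le\eta d_j^2/r_j^2\le16\eta\rho^2/k^2$. By Lemma 4.1,
$$\mathbb E\max_Y|E|\le\inf_{\eta>0}\Big\{\frac{\ln(2|Y|)}\eta+\frac{8\eta\rho^2}k\Big\}=\rho\sqrt{\frac{32\ln(2|Y|)}k}.$$
Since $E$ is $2L$-Lipschitz, passing from $Y$ to $X$ adds at most $\rho/\sqrt k$. This gives (ii).

For (iii), fix a continuous $U$ and take $\Theta(w):=\mathcal B(U+2E_w)$. Since $(1+t)^2\ge4t$, we have $r_j^2\ge k^2d_j/(4\rho)$. By Lemma 3.2(ii), the derivative of $\Theta$ along the $j$th coordinate has Lipschitz constant at most
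$$\frac4{r_j^2}\cdot4\kappa Ld_j\le\frac{64\kappa L\rho}{k^2}.$$
Lemma 4.1 yields
$$\mathbb E\,\mathcal B(U+2E)\le\mathcal B(U)+\frac{32\kappa L\rho}k.\tag{4.3}$$
Take $U=0$ and use Lemma 3.2(i). ∎

Item (ii) is the usual gain from stratification, and through (2.3) it applies to every cost. The main assertion is (iii).

The proof of (4.3) uses only the convexity of $\mathcal B$ and Lemma 3.2(ii). Hence (4.3) remains valid, with the same $\mathcal B$, if Oracle A starts from another probability vector and $E$ and $\rho$ are defined relative to that vector.

### 4.2. Scenario selection from distances

Take $R_j=Q_{i(j)}$ and $d_j=d_{i(j)j}$, with $\lambda_{ij}$ the indicator of $j\in J_i$. Oracle A then preserves the mass of each cluster, and it solves no subproblem while computing the selection. Theorem 4.2 gives the announced strengthening of (1.1).

**Corollary 4.3.** *Let Assumption 1 hold with $X$ convex. Suppose that $\rho(I)>0$ and $k\ge4|I|+8$. With probability one, for every $c$, the points $x^*$ found by the bundle method with Oracle A satisfy $f(x^*)-f_*\le4\rho(I)$. Under Assumption 2, they also satisfy*
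$$\mathbb E\,[f(x^*)-f_*]\le\frac{32\,\kappa L\,\rho(I)}k.$$

For example, suppose that the scenarios lie in a fixed bounded subset of $\mathbb R^{n_\xi}$ and that the distances come from a norm. Suitable sets $I$ then have $\rho(I)=O(|I|^{-1/n_\xi})$. To guarantee a gap $\epsilon$, bound (1.1) calls for $O(\epsilon^{-n_\xi})$ subproblems per iteration. Under Assumption 2, $O(\epsilon^{-n_\xi/(n_\xi+1)})$ subproblems give an expected gap $\epsilon$.

If only the bound in expectation is wanted, ordinary stratified sampling can replace the Brownian motion.

**Inexact Oracle B (stratified redistribution).**

*Step 0 (initialization).* Given $k\ge2|I|$, set $n_i:=\lceil kP_i/2\rceil$ for $i\in I$.

*Step 1 (sampling).* Draw $n_i$ scenarios from each cluster $J_i$, with probabilities $p_j/P_i$. All draws are independent.

*Step 2 (redistribution).* Give each draw from $J_i$ the weight $P_i/n_i$, adding the weights of repeated scenarios.

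**Proposition 4.4.** *Oracle B produces a $k$-selection. Under Assumptions 1 and 2,*
$$\mathbb E\,\mathcal B(2E)\le32\kappa L\rho(I)/k,$$
*and hence $\mathbb E\operatorname{gap}_\delta\le2\delta+32\kappa L\rho(I)/k$.*

*Proof.* There are at most $k/2+|I|\le k$ draws. Let draw $l$ have weight $\omega_l\le2/k$ and outcome $j_l$. Let $\bar Q_l\in\mathcal C_L$ and $\bar d_l$ be the means of $Q_{j_l}$ and $d_{j_l}$, and put $u_l:=Q_{j_l}-\bar Q_l$. Then
$$E=\sum_l\omega_lu_l,\qquad \mathbb E\|u_l\|\le2\bar d_l,\qquad\sum_l\omega_l\bar d_l=\rho(I).$$
Add the terms $2\omega_lu_l$ to the argument of $\mathcal B$ one at a time. At $t=0$, the derivative (3.4) is linear in $u_l$, so its mean given the earlier draws is zero. By Lemma 3.2(ii), the expected increase is at most
$$2\kappa L(2\omega_l)^2\,\mathbb E\|u_l\|\le32\kappa L\,\omega_l\bar d_l/k.$$
Sum over $l$ and apply Lemma 3.2(i). ∎

### 4.3. Scenario selection from preliminary solves

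When $n_\xi$ is large, $\rho(I)$ may decrease very slowly [18]. In that case we take the surrogates from a space that does not depend on the scenarios. The construction is classical smoothing by a positive kernel. In this subsection, $C$ denotes absolute constants.

**Lemma 4.5.** *For each integer $t\ge1$ there is a space of functions, of dimension at most $(2t+1)^n+1$, with the following property. For any $Q\in\mathcal C_L$, at most $(2t+1)^n$ solves determine a function $R$ in this space with*
$$R\in\mathcal C_{7L},\qquad\|Q-R\|\le C\sqrt n\,LD/t.$$

*Proof.* After translating and scaling, $0\in X$ and $L=D=1$. Solve the subproblem on a $(1/t)$-net of $X$ with at most $(2t+1)^n$ points. The resulting cutting-plane model $\check Q$ is convex and $1$-Lipschitz on $\mathbb R^n$, and $\|Q-\check Q\|\le2/t$. Set
$$\psi(x):=\max\{\check Q(x)-\check Q(0)-|x|^2,\ -2\}.$$
The first term attains the maximum when $|x|\le1$, and the second does when $|x|\ge2$. Moreover, $\psi$ is $5$-Lipschitz and $\psi+|\cdot|^2$ is convex.

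Restrict $\psi$ to $[-\pi,\pi]^n$ and extend it periodically. Since $\psi$ is constant near the boundary of this cube, the extension is still $5$-Lipschitz. For the same reason, $\psi+|\cdot|^2$ is still locally convex, and hence convex.

Let $J$ be a Jackson kernel [7, Chap. 7]. This is a nonnegative trigonometric polynomial of degree at most $t$, with integral $1$ and second moment at most $C/t^2$ on $[-\pi,\pi]$. Define
$$R(x):=\check Q(0)+|x|^2+\int_{[-\pi,\pi]^n}\psi(x-z)\prod_{i=1}^nJ(z_i)\,dz.$$
The function $R$ is convex, because $|x|^2+\psi(x-z)$ is convex in $x$ for each $z$. On the unit ball, $|\nabla R|\le7$ and $|R-\check Q|\le C\sqrt n/t$. Finally, $R-|\cdot|^2$ is a trigonometric polynomial of degree at most $t$ in each variable. ∎

**Inexact Oracle C (sampling followed by balancing).**

*Step 0 (sampling).* Given $k\ge12$, apply Oracle B with a single cluster and budget $\lceil k^{1+1/n}\rceil$. Call the result $p'$.

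*Step 1 (surrogates).* If $k\ge8\cdot3^n$, let $t$ be the largest integer with $8(2t+1)^n\le k$, and apply Lemma 4.5 to each sampled scenario. Otherwise, fix $x^0\in X$ and use the constant surrogates $Q_j(x^0)$, with $d_j=LD$.

*Step 2 (redistribution).* Apply Oracle A to $p'$ with these surrogates and budget $k$.

**Theorem 4.6.** *For $k\ge12$, Oracle C computes a $k$-selection with at most $k^{2+1/n}$ preliminary solves. Under Assumptions 1 and 2,*
$$\mathbb E\operatorname{gap}_\delta\le2\delta+C\sqrt n\,\kappa L^2D\,k^{-1-1/n}.$$

*Proof.* At most $k^{1+1/n}$ scenarios are sampled, and each is solved at most $k$ times. In the first case of Step 1,
$$4s+8\le4(2t+1)^n+12\le k,\qquad 5t\ge2t+3>k^{1/n}/8.$$
In the second case, $s=1$ and $k^{1/n}\le24$. In both cases Oracle A applies, with Lipschitz constant $7L$ and $\rho\le C\sqrt n\,LDk^{-1/n}$.

Write $E=E'+E''$, where $E'$ comes from Step 0 and $E''$ from Step 2. Subtracting from each $Q_j$ its value at a fixed point of $X$ changes neither the sampling nor $\mathcal B(2E')$. After this subtraction, all distances can be taken at most $2LD$. Proposition 4.4 therefore gives
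$$\mathbb E\,\mathcal B(2E')\le64\kappa L^2Dk^{-1-1/n}.$$
Conditionally on $p'$, apply (4.3) to $E''$ with $U=2E'$. Lemma 3.2(i) completes the proof. ∎

## 5. Assessment of the rates

We now show that the orders obtained in section 4 cannot be improved.

### 5.1. Rules based on distances

Call a selection rule *distance-based* if it has access to $p$, the distances $d_{ij}$, $X$, $L$, and $\phi$, but not to the functions $Q_j$. Both rules in section 4.2 are of this kind. So is the rule of [17] with fixed distances and fixed cardinality, which is moreover deterministic.

**Proposition 5.1.** *There is an absolute constant $\gamma>0$ with the following property. Let $0<\rho\le1$ and $X=[0,\rho]\times[0,1]^{n-1}$. Take $L=1/2$, $N=2k$ equiprobable scenarios, and $d_{ij}=\rho$ for $i\ne j$. Let $c$ be centered Gaussian with covariance $\sigma^2\mathrm{Id}$, where $\sigma\ge k^{-1/2}$.*

*Every distance-based rule producing a $k$-selection has an instance with these data on which*
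$$\mathbb E\operatorname{gap}_0\ge\gamma\rho/(\sigma k).$$
*If the rule is deterministic and $\sigma\ge1$, it has such an instance with $\mathbb E_c\operatorname{gap}_0\ge\gamma\rho/\sigma$.*

*Proof.* Take $Q_j(x)=\zeta_jx_1$ with $\zeta_j=\pm1/2$, and put $a=p^\top\zeta$ and $b=\tilde p^\top\zeta$. When $-c_1$ lies strictly between $a$ and $b$, the gap equals $\rho|c_1+a|$.

Choose the signs independently and uniformly. The vector $\alpha:=\tilde p-p$ is independent of them. At least $k$ of its entries equal $-1/(2k)$, so $|\alpha|\ge1/(2\sqrt k)$.

The fourth moment of a weighted sum of independent signs is at most three times its squared variance. The Paley–Zygmund inequality thus gives $|b-a|\ge|\alpha|/4$ with probability at least $3/16$. Chebyshev's inequality gives $|a|>k^{-1/2}$ with probability at most $1/8$. Hence, with probability at least $1/16$, both $|b-a|\ge1/(8\sqrt k)$ and $|a|\le k^{-1/2}$. In that event,
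$$\mathbb E_c\operatorname{gap}_0\ge\frac{\rho\,e^{-2}}{\sqrt{2\pi}\,\sigma}\int_0^{1/(8\sqrt k)}t\,dt.$$
Some choice of signs therefore satisfies the first assertion.

For a deterministic rule, take $\zeta_j=1/2$ on the support of $\tilde p$ and $\zeta_j=-1/2$ elsewhere. Then $b=1/2$ and $-1/2\le a\le0$. The same estimate holds with upper limit $1/2$ in the integral. ∎

### 5.2. Arbitrary selections

We now allow the selection to use full knowledge of the $Q_j$ and of $\phi$. For continuous functions $F_0,F_1$ on $X$, put
$$\Gamma(F_0,F_1):=\mathbb E_c\big[F_0(x_{F_1})+c^\top x_{F_1}-F_0(x_{F_0})-c^\top x_{F_0}\big].$$
Then $\mathbb E_c\operatorname{gap}_0=\Gamma(\mathcal Q,\mathcal Q+E)$. The integrand lies in $[0,2\|F_1-F_0\|]$, and the minimizers are almost surely unique. By dominated convergence, $\Gamma$ is continuous under uniform convergence of its arguments.

The next lemma uses the second variation of the Monge–Ampère energy, a computation familiar from optimal transport; see, e.g., [3].

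**Lemma 5.2.** *Let $X=[0,1]^n$. For $i=0,1$, suppose that $F_i-|\cdot|^2/2$ is convex on $\mathbb R^n$ and that $F_i$ is $L$-Lipschitz on a neighborhood of $X$. If $\phi(c)\ge\phi_0$ whenever $|c|\le L$, then*
$$\Gamma(F_0,F_1)\ge\frac{\phi_0}2\int_X|\nabla(F_1-F_0)|^2\,dx.$$

*Proof.* By mollification and the continuity of $\Gamma$, we may assume that both functions are smooth. Put $u=F_1-F_0$, $F_t=F_0+tu$, and $x_t=x_{F_t}(c)$. Let $v(t)$ be the corresponding optimal value.

Strong convexity makes $x_t$ Lipschitz in $t\in[0,1]$. The function $v$ is concave with $v'(t)=u(x_t)$. The integrand defining $\Gamma$ is therefore
$$v(1)-v'(1)-v(0)=-\int_0^1t\,v''(t)\,dt.$$
When $x_t$ is interior to $X$, the implicit function theorem gives
$$-v''(t)=\nabla u(x_t)^\top[\nabla^2F_t(x_t)]^{-1}\nabla u(x_t).$$
The remaining contributions are nonnegative and can be dropped.

For each $t$, make the injective change of variables $c=-\nabla F_t(x)$ on the interior of $X$. With $M=\nabla^2F_t(x)$, this gives
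$$\Gamma(F_0,F_1)\ge\phi_0\int_0^1t\int_X\det(M)\,\nabla u^\top M^{-1}\nabla u\,dx\,dt.$$
All eigenvalues of $M$ are at least $1$, so the same is true of $\det(M)M^{-1}$. The result follows. ∎

The hard instances are built from ridge functions. Their Fourier analysis follows the approach of [4] to uniform approximation.

**Theorem 5.3.** *For each $n\ge1$ there are constants $L,\gamma>0$, depending only on $n$, with the following property. Let $k\ge16$, $0<\rho\le1$, and $\mu:=\min\{\rho,k^{-1/n}\}$. Let $c$ be standard Gaussian.*

*There is a linear problem (2.1)–(2.2) on $X=[0,1]^n$, with $Q_j\in\mathcal C_L$, complete fixed recourse, and only $h_j$ varying with the scenario, such that:*

(i) *some set $I$ has $4|I|+8\le k$ and $\rho(I)\le\rho$, for the distances $d_{ij}=\|h_i-h_j\|_\infty$;*

(ii) *every $k$-selection satisfies*
$$\mathbb E_c\operatorname{gap}_0\ge\gamma\,\frac\mu k,\qquad\|E\|\ge\gamma\,\frac{\mu^{3/2}}{\sqrt k}.$$

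*Proof.* The symbol $\gtrsim$ hides positive constants depending only on $n$. We first construct convex functions and then make them polyhedral.

*The scenarios.* Let $H$ be the least multiple of $32$ with $H\ge16/\rho$ and $H^n\ge4k$. Then $1/H\gtrsim\mu$. Let $\chi$ be the $1$-periodic function equal to $t(1-t)/2$ on $[0,1]$. It is $\frac12$-Lipschitz, $\chi(t)+t^2/2$ is convex, and its Fourier coefficients are $\hat\chi(m)=-1/(4\pi^2m^2)$ for $m\ne0$.

Write $x=(x_1,x')$. For $\nu\in\{0,\dots,H-1\}^{n-1}$ and $l\in\{0,\dots,H-1\}$, put
$$Q_{\nu,l}(x):=n|x|^2+\chi\Big(x_1+\frac{\nu^\top x'-l}H\Big).$$
Since $|(1,\nu/H)|^2\le n$, the function $Q_{\nu,l}-|\cdot|^2/2$ is convex. Near $X$, these functions have a Lipschitz constant $L$ depending only on $n$.

Divide the indices into blocks, each with a common $\nu$ and $32$ consecutive values of $l$. Keep any $\lfloor k/8\rfloor$ blocks and make their scenarios equiprobable. Then $2k\le N\le4k$. Let $I$ contain one scenario from each retained block, so that $4|I|+8\le k$. Functions in the same block differ by at most $16/H\le\rho$.

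*The error of a selection.* Let $\alpha=\tilde p-p$, extended by zero to the discarded indices. Then
$$\sum_{\nu,l}\alpha_{\nu,l}=0,\qquad|\alpha|^2\ge\frac{N-k}{N^2}\ge\frac1{8k}.$$
The quadratic terms cancel in $E$, so $E$ is $1$-periodic in $x_1$. Its $m$th Fourier coefficient in that variable is
$$E_m(x')=\hat\chi(m)\sum_\nu A_\nu(m)\,e^{2\pi\mathrm i\,m\nu^\top x'/H},\qquad A_\nu(m):=\sum_l\alpha_{\nu,l}\,e^{-2\pi\mathrm i\,ml/H}.$$

For $H\le m<2H$, the exponentials in $x'$ are orthogonal on $[0,H/m]^{n-1}$. This cube lies in $[0,1]^{n-1}$ and has volume at least $2^{1-n}$. The discrete Parseval identity gives
$$\sum_{m=H}^{2H-1}|A_\nu(m)|^2=H\sum_l\alpha_{\nu,l}^2.$$
Consequently,
$$\sum_{m=H}^{2H-1}\int_{[0,1]^{n-1}}|E_m|^2\,dx'\ge\frac{2^{1-n}H\,|\alpha|^2}{(16\pi^2H^2)^2}\gtrsim\frac1{H^3k}.$$
Parseval's identity in $x_1$, applied to $E$ and to $\partial_1E$, yields
$$\int_XE^2\gtrsim\frac1{H^3k},\qquad\int_X|\nabla E|^2\gtrsim\frac1{Hk}.$$
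The first inequality gives the bound on $\|E\|$. The second, together with Lemma 5.2, gives the bound on the gap.

*A linear realization.* Let $Z$ be a finite $\tau$-net of the ball $\{|g|\le L\}$. For $g\in Z$, set $h_{j,g}:=\min_{x\in X}[Q_j(x)-g^\top x]$, and define
$$Q_j^\tau(x):=\min\{y:\ y\ge h_{j,g}+g^\top x\ \text{ for all }g\in Z\}.\tag{5.1}$$
After splitting $y$ and adding slacks, this has the form (2.2). The recourse is complete and fixed, and only $h_j$ depends on $j$.

Approximating a subgradient by a point of $Z$ shows that $Q_j-\tau\sqrt n\le Q_j^\tau\le Q_j$ on $X$. Also,
$$\|Q_i^\tau-Q_j^\tau\|\le\|h_i-h_j\|_\infty\le\|Q_i-Q_j\|,$$
which gives (i). The set of $k$-selections is compact and $\Gamma$ is continuous. Hence, for small $\tau$, both bounds in (ii) hold for the functions $Q_j^\tau$ and all selections, with the constants halved. ∎

For fixed $n$, the better of Oracles A and C attains the order $\mu/k$, so this order is optimal.

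The second inequality in (ii) explains why we did not argue through (3.1). For $\rho=k^{-1/n}$, every oracle (3.2) has inaccuracy at least $\gamma k^{-1/2-3/(2n)}$ on these instances. When $n\ge2$, this is of larger order than the expected gap $k^{-1-1/n}$.

Finally, the average over $c$ cannot be replaced by a maximum.

**Corollary 5.4.** *Let $n\ge3$ and $k\ge16$. There is a linear problem with $n$ first-stage variables, and a set $I$ with $4|I|+8\le k$ and $\rho(I)\le k^{-1/(n-1)}$, such that every $k$-selection satisfies*
$$\operatorname{gap}_0\ge\gamma\,k^{-\frac12-\frac3{2(n-1)}}\qquad\text{for some }c.$$
*Here $\gamma>0$, $L$, and $D$ depend only on $n$. This bound is of larger order than both $\rho(I)/k$ and $k^{-1-1/n}$.*

*Proof.* Take the functions (5.1) in dimension $n-1$, with $\rho=k^{-1/(n-1)}$. Replace them by
$$\hat Q_j(x,t):=\max_{g\in Z}\,(t\,h_{j,g}+g^\top x)$$
on the polytope $\{(x,t):0\le t\le1,\ x\in[0,t]^{n-1}\}$. The same distances remain valid. The Lipschitz constants are bounded in terms of $n$, because the $h_{j,g}$ are.

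Given a selection, let $E$ be its error in dimension $n-1$, and choose $\bar x$ with $|E(\bar x)|=\|E\|$. Let $-c$ be a subgradient of the sublinear function $\sum_j\tilde p_j\hat Q_j$ at $(\bar x,1)$. Then both $(0,0)$ and $(\bar x,1)$ minimize the reduced objective, with value $0$.

The true objective values at these points are $0$ and $-E(\bar x)$. One of them therefore has gap at least $\|E\|$, and Theorem 5.3(ii) applies. ∎

## 6. Concluding remarks

The inaccuracy of an oracle can greatly overstate the loss in the decision that a bundle method returns. With perturbed first-stage costs, random redistribution within the clusters of [17] gains a factor of order $k$ in the expected gap. This gain needs no information beyond the scenario distances.

The results have some limits. The rates $\rho(I)/k$ and $k^{-1-1/n}$ are averages over the cost. For an individual cost, our guarantees are items (i) and (ii) of Theorem 4.2. The preliminary solves of Oracle C make sense mainly when one selection serves many first-stage problems. The lower bounds concern selections fixed before $c$ is known, so they do not cover oracles that regroup scenarios at each trial point, such as the collinearity oracles of [17]. We have not tested the oracles numerically.

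We leave open the optimal dependence on $n$ and the exact rate for the worst cost vector.
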